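# The Consensus Index for K-means in High Dimensions: Agreement Beyond Chance Is Equivalent to Information About the True Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The consensus index is the average adjusted mutual information between clusterings of random subsamples of one data set. Its correction for chance is derived for independent clusterings, although the subsamples share most of their data. In fixed dimension the clusterings can agree perfectly on data with no clusters at all. We prove that in high dimensions the correction is asymptotically the right one. Consider optimal K-means on a Gaussian mixture, with either items or features subsampled. The consensus index tends to zero if and only if the mutual information between the computed clustering and the true classes tends to zero. No separation between the classes is assumed, and K need not be the number of classes. The result covers isotropic noise with at least as many features as items, and correlated noise whose effective dimension is of larger order than the number of items. It can fail whenever that dimension is of smaller order. When the effective dimension is large and the classes are recoverable, we also find the information shared by two runs: it is the entropy of the classes, however many surplus clusters are requested.

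**Keywords:** consensus clustering, clustering stability, adjusted mutual information, high-dimensional data, superconcentration

## 1. Introduction

A comparison measure can score a clustering against the truth only when the truth is known. In class discovery it is unknown, so one clusters several perturbed copies of the data and compares the results with each other. Vinh and Epps (2009) and Vinh, Epps and Bailey (2010) turned this idea into the *consensus index* (CI). The latter paper showed that unadjusted measures bias the index. It then applied the adjusted mutual information (AMI) to K-means runs on random sets of 80% of the genes of microarray data.

This use of the AMI rests on an unproved step. The adjustment removes the agreement expected between *independent* clusterings, whereas two runs see largely the same noise. A positive index might reflect that noise alone. Existing theory supports this worry. In fixed dimension, optimal K-means is stable whenever its population objective has a unique optimum, whether or not any clusters exist (Ben-David et al., 2006, 2007).

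Microarrays, however, have far more features than items. We show that in this regime agreement between runs is evidence of agreement with the truth. There are three contributions.

1. We prove that the consensus index vanishes exactly when the clustering carries no information about the true classes. This holds for every K, at every signal strength, and for both item and feature subsampling.

2. For recoverable classes we compute the information that two runs share. We also show that the order of our condition on the dimension is correct.

3. We give a method for analyzing overlapping subsamples. It bounds their agreement by the variance of the optimal K-means cost, and it bounds that variance without locating the optimum.

All proofs are collected in the Appendix.

## 2. A Brief Review of the Consensus Index

Write $H$ and $I$ for the entropy and mutual information of clusterings, computed from their contingency table. The adjusted mutual information is

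$$\mathrm{AMI}(\mathbf U,\mathbf V)=\frac{I(\mathbf U,\mathbf V)-e}{\max\{H(\mathbf U),H(\mathbf V)\}-e},$$

where $e$ is the mean of $I$ when one clustering is randomly permuted. For clusterings of $m$ items into at most $K$ clusters, Theorem 7 of Vinh et al. (2010) gives

$$0\le e\le\log\Big(1+\frac{(K-1)^2}{m-1}\Big).\tag{1}$$

Our proofs apply equally to the sum, square root and minimum normalizations.

Let the rows of a matrix $X$ be the items. Let $P_{\mathbf U}$ be the orthogonal projection onto the span of the indicator vectors of the clusters of $\mathbf U$. The *optimal K-means clustering* maximizes $\|P_{\mathbf U}X\|_F^2$ over clusterings with $K$ nonempty clusters.

Given $N$ items with $d$ features and a fraction $\rho\in(0,1)$, a *run* computes this optimum on a subsample of one of two kinds.

- *Item subsampling* keeps a uniformly random set of $\lfloor\rho N\rfloor$ items (Monti et al., 2003).
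- *Feature subsampling* keeps a uniformly random set of $\lfloor\rho d\rfloor$ features (Vinh et al., 2010).

Two clusterings are always compared on the items they have in common. For $B$ runs on independently drawn subsamples of the same data,

$$\mathrm{CI}(K)=\binom B2^{-1}\sum_{a<b}\mathrm{AMI}(\mathbf U_a,\mathbf U_b).$$

A user of the index relies on three properties.

- *Zero baseline*: the index is near zero on data without classes.
- *Soundness*: if the index is not near zero, the runs carry information about the classes.
- *Completeness*: if the runs carry such information, the index is not near zero.

The first two do not follow from the adjustment, nor from high dimension alone. For example, a procedure that splits the items at the median of their norms has an index tending to one on pure noise under item subsampling.

## 3. The Consensus Index in High Dimensions - Model and Properties

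Fix $\rho$, integers $K,B\ge2$ and $L\ge1$, and positive class probabilities $\alpha_1,\dots,\alpha_L$. The items are

$$x_i=\mu_{t_i}+\Sigma^{1/2}z_i,\qquad i=1,\dots,N,$$

where the labels $t_i\sim\alpha$ and the vectors $z_i\sim\mathcal N(0,I_d)$ are all independent. The labels define the true clustering $\mathbf T$.

The dimension, the means and the positive definite matrix $\Sigma$ may depend on $N$ in any way. We scale the data so that the largest eigenvalue of $\Sigma$ is one, and call $r=\operatorname{tr}\Sigma^2$ the *effective dimension*. We consider two regimes as $N\to\infty$:

- **(A1)** $\Sigma=I$ and $d\ge N$;
- **(A2)** $\Sigma$ is arbitrary and $r/N\to\infty$.

Dropping features achieves nothing if the remaining ones duplicate them. For feature subsampling only, we therefore assume throughout that

$$\sum_{g=1}^d\tau_g^2\ge c_0r\quad\text{for a fixed }c_0>0,\tag{2}$$

where $\tau_g=1/(\Sigma^{-1})_{gg}$ is the noise variance of feature $g$ given all the others. This holds for every diagonal $\Sigma$, and whenever $\Sigma$ has bounded condition number.

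Below, $\mathbf U$ and $\mathbf V$ are the results of two runs, and limits of random variables are in probability.

**Theorem 1** *Assume (A1) or (A2). For either kind of subsampling,*

$$\mathrm{CI}(K)\to0\iff I(\mathbf U,\mathbf V)\to0\iff I(\mathbf U,\mathbf T)\to0.$$

The first condition concerns an observable quantity, and the last concerns the unknown truth. The equivalence holds along every subsequence, so it gives both soundness and completeness. Taking $L=1$ gives the baseline.

**Corollary 1** *Under (A1) or (A2), if the data come from a single Gaussian, then $\mathrm{CI}(K)\to0$ for every $K\ge2$ and every $\rho<1$.*

Thus two runs that share 99% of the data produce asymptotically independent clusterings. This is not caused by ties in the population objective, since under (A2) the eigenvalues of $\Sigma$ may all be distinct. Theorem 1 also shows that the index vanishes when classes exist but are too weak for any method to correlate with them.

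Noise contributes no shared information when the classes are found, either. Let $\delta$ be the smallest distance between two class means, measured on the features that a run uses.

**Theorem 2** *Assume (A2), $K\ge L\ge2$ and $\delta^2\sqrt{N/r}\to\infty$. For either kind of subsampling,*

$$I(\mathbf U,\mathbf V)\to-\sum_c\alpha_c\log\alpha_c .$$

*If $K=L$, then $\mathrm{CI}(K)\to1$. If $K>L$, there is $c>0$ such that $H(\mathbf U|\mathbf T)\ge c$ and $\mathrm{CI}(K)\le1-c$ with probability tending to one.*

The surplus clusters therefore have positive entropy, but asymptotically none of it is reproduced by another run. The separation is measured against $\sqrt{r/N}$. For isotropic noise this is the scale $\sqrt{d/N}$ of the detection thresholds of Banks et al. (2018).

The comparison of $r$ with $N$ cannot be dropped.

**Theorem 3** *Let $\varepsilon_N\to0$ with $N\varepsilon_N\to\infty$. There are models with $L=1$, $d=N$ and $r\sim\varepsilon_NN$, satisfying (2), for which $\mathrm{CI}(2)\to1$ under both kinds of subsampling.*

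## 4. Why Noise Produces No Consensus

The proofs study the optimal value of the K-means objective as a function of the noise matrix. Its gradient is essentially the matrix of cluster centroids, so it has bounded rank. The following inequality exploits this. Here $\|\cdot\|_*$ is the sum of the singular values.

**Theorem 4** *Let $Z$ be a matrix of any size with independent standard Gaussian entries, and let $F(Z)$ be locally Lipschitz and square integrable. Suppose that, for some $0<\eta\le1/16$ and all deterministic unit vectors $u,v$,*

$$\mathbf E\|\nabla F\|_*^2\le1,\qquad\mathbf E|(\nabla F)^\top u|^2\le\eta,\qquad\mathbf E|(\nabla F)v|^2\le\eta .$$

*Then $\operatorname{Var}F\le C/\log\log(1/\eta)$, where $C$ is an absolute constant.*

The Poincaré inequality would give only $\operatorname{Var}F\le1$. The theorem assumes neither convexity nor symmetry, and the proof of Theorem 2 applies it to a function that is not convex.

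The main implication of Theorem 1 has three steps. First, if a run is uninformative about the classes, its centroid matrix favors no fixed direction among items or among features. Second, Theorem 4 then shows that the optimal value has variance $o(r)$. Third, agreement between overlapping subsamples would force a variance of order $r$. The third step needs a different argument for each kind of subsampling.

## 5. Related Work

Ben-David et al. (2006, 2007) characterized the stability of optimal K-means for a fixed distribution, and Shamir and Tishby (2008) found the limit of the rescaled instability. The survey of von Luxburg (2010) presents this theory for independent samples, and explicitly sets aside the effect of perturbing a single sample. That effect is the subject of this paper.

Lange et al. (2004) normalized stability by random labelings, much as the AMI does. Şenbabaoğlu et al. (2014) found in simulations that consensus clustering reports stable clusters in unimodal data with correlated genes. Theorem 3 exhibits such a failure, and Corollary 1 gives conditions that exclude it. We know of no earlier published theorem that equates positive consensus with information about the classes.

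The link between small variance and instability of an optimizer is due to Chatterjee (2008, 2009). Instability of the ground states of mixed $p$-spin models under Gaussian perturbation was proved by Chen, Handschy and Lerman (2018) and by Eldan (2020), in both cases using the Parisi formula. Our argument uses no such formula.

Theorem 4 is in the spirit of the noise sensitivity criterion of Benjamini, Kalai and Schramm (1999), with directions in place of coordinates. Its proof borrows two known devices. One is the bounding of a polynomial random matrix by flattenings of its coefficient tensor (see Bandeira et al., 2024). The other is the greedy decomposition of Frieze and Kannan (1999). The principle that diagrams with cycles are negligible also appears in the analysis of iterative algorithms (Jones and Pesenti, 2024).

Like the classical theory, we study the global optimum of K-means. Lloyd's algorithm can behave very differently in high dimensions, where it may simply return its initial partition (Lederman et al., 2026). Our theorems make no claim about it.

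## 6. Conclusion

For optimal K-means on high-dimensional Gaussian mixtures, the correction for chance in the AMI remains asymptotically valid for clusterings computed from overlapping data. A non-vanishing consensus index is then equivalent to non-vanishing information about the true classes. The relevant dimension is $r$, which correlations among the features can make much smaller than $d$.

The results are asymptotic, and the rate in Theorem 4 is too slow to give cutoffs for small samples. Non-Gaussian noise, and correlated noise with $r$ of the same order as $N$, are not covered.

## Appendix A. Proofs

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\langle\cdot,\cdot\rangle$ for the corresponding inner product. Positive constants $c,C$ do not depend on $N$ and may change from line to line. "With high probability" means with probability tending to one.

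### A.1 The variance inequality

**Proof (Theorem 4)** Let $\mathcal H_k=\mathbf E[F\,{:}Z^{\otimes k}{:}]$ be the $k$-th Hermite tensor of $F$, where colons denote Wick products. Then $\operatorname{Var}F=\sum_{k\ge1}\|\mathcal H_k\|_F^2/k!$ and $\sum_kk\|\mathcal H_k\|_F^2/k!=\mathbf E\|\nabla F\|_F^2\le1$. Hence for every $m\ge1$,

$$\operatorname{Var}F\le\sum_{k=1}^m\|\mathcal H_k\|_F^2+\frac1m.\tag{3}$$

Fix $k$ and put $b=(4k)^k$. The tensor $\mathcal H_k$ has $2k$ indices, which we call *legs*. They form $k$ *slots*, each with a row leg and a column leg. For a tensor $t$ and a set $D$ of its legs, let $\|t\|_D$ be the operator norm of the flattening of $t$ with rows indexed by $D$ and columns indexed by the other legs.

Let $\|t\|_F\le1$ and choose a slot $e$. Gaussian integration by parts in that slot gives

$$\langle\mathcal H_k,t\rangle=\mathbf E\langle\nabla F,Y\rangle,\qquad Y_{ia}=\sum_\beta t_{(i,a),\beta}\,{:}Z_\beta{:}\,,$$

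where $\beta$ runs over the values of the other $k-1$ slots. We use this identity in two cases.

*Case 1: $t=u\otimes t'$, where $u$ is a unit vector on a single leg.* Choose the slot containing that leg. Then $Y$ is $uy^\top$ or $yu^\top$, with $\mathbf E|y|^2\le(k-1)!$. By Cauchy-Schwarz,

$$|\langle\mathcal H_k,t\rangle|\le b\sqrt\eta.\tag{4}$$

*Case 2: $\|t\|_D\le\theta$ for every $D$ consisting of the column leg of $e$ and any collection of other whole slots.* We have

$$\mathbf E\|Y\|^4\le\sum_{i,j,a,a'}\mathbf E\,Y_{ia}Y_{ja}Y_{ja'}Y_{ia'}.$$

The mean of a product of Wick products is the sum over pairings of their variables with no pair inside a single factor (Janson, 1997). So the right side is a sum of at most $(4k)^{2k}$ complete contractions of four copies of $t$.

In one such term, the first two copies are contracted along the column leg of $e$ and some whole slots. The result has Frobenius norm at most $\theta$. The same holds for the last two copies. The term is the inner product of these two results, so it is at most $\theta^2$. Since $|\langle\nabla F,Y\rangle|\le\|\nabla F\|_*\|Y\|$,

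$$|\langle\mathcal H_k,t\rangle|\le b\sqrt\theta.\tag{5}$$

Now let $s_j$ be the supremum of $|\langle\mathcal H_k,t_1\otimes\dots\otimes t_j\rangle|/b$ over all partitions of the legs into $j$ nonempty blocks and all tensors $t_i$ of Frobenius norm at most one on those blocks. Thus $s_1=\|\mathcal H_k\|_F/b$. A partition into $k+1$ blocks has a block with a single leg, so $s_{k+1}\le\sqrt\eta$ by (4).

Take $j\le k$, a number $\theta>0$, and a product in which every block has at least two legs. While a factor has a nontrivial flattening with a singular value $\sigma>\theta$, subtract that singular component from it. Each subtraction lowers its squared norm by $\sigma^2$, so the subtracted values add up to at most $1/\theta$. Each subtracted component splits the block in two. Treating the factors one at a time therefore changes the inner product with $\mathcal H_k$ by at most $bk\,s_{j+1}/\theta$. We are left with a product $t$ whose factors have Frobenius norm at most one, and all nontrivial flattenings of norm at most $\theta$.

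Form the multigraph whose vertices are the blocks and whose edges are the slots. Every degree is at least two, so some edge $e$ lies on a cycle, possibly a loop. Let $D$ be as in Case 2. If $D$ were a union of blocks, then $e$ would be the only edge leaving that union, which is impossible for an edge on a cycle. So $D$ splits some block. Operator norms multiply under tensor products, hence $\|t\|_D\le\theta$ and (5) applies. We have shown that

$$s_j\le\max\{\sqrt\eta,\ \sqrt\theta+k\,s_{j+1}/\theta\}\qquad\text{for all }\theta>0 .$$

It follows that $s_j\le\max\{\sqrt\eta,\,2(ks_{j+1})^{1/3}\}$, and by induction that $s_{k+1-i}\le3k\,\eta^{3^{-i}/2}$. Substituting in (3),

$$\operatorname{Var}F\le9m^3(4m)^{2m}\eta^{3^{-m}}+\frac1m .$$

Take $m=\lfloor\frac12\log_3\log(1/\eta)\rfloor$, so that $\eta^{3^{-m}}\le\exp(-3^m)$. The bound is then at most $C/m$. If $m=0$, use $\operatorname{Var}F\le1$. ■

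### A.2 Estimates for one run

Let $S,S'$ be the subsets drawn by the two runs, and let $A$ be the set of their common items. The labels together with $S,S'$ form the *configuration*. We call it *typical* in the following cases.

- For item subsampling: every class has at least $cN$ items in each of $S\cap S'$ and $S\setminus S'$.
- For feature subsampling: every class has at least $cN$ items, and $\sum_{g\in S\setminus S'}\tau_g^2\ge cr$.

For small $c$, the configuration is typical with high probability. For the last condition this follows from (2) and Chebyshev's inequality, because $\tau_g\le1$ and the events $g\in S\setminus S'$ are negatively correlated.

In Sections A.2 and A.3 we fix an arbitrary sequence of typical configurations and take expectations over the noise only. Conclusions that hold for all such sequences hold in probability for random configurations.

The first run sees a matrix with $n$ rows,

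$$X=M+Z\Omega^{1/2}.$$

Here $Z$ is standard Gaussian, the rows of $M$ are the class means, and $\Omega$ is $\Sigma$ or a principal submatrix of it. For large $N$ we have $n\le r$, $\|\Omega\|\le1$ and $cr\le\operatorname{tr}\Omega^2\le r$. The optimum $\mathbf U$ is almost surely unique, since a tie is a zero of a nonzero polynomial.

Translate the data so that $\mu_1=0$. On the features used, let $\Delta=\max_c|\mu_c|$ and let $\Pi$ project onto the span of the means. Put

$$W=Z\Omega Z^\top-(\operatorname{tr}\Omega)I,\qquad\xi=Z\Omega^{1/2}\Pi .$$

Bernstein's inequality and a net on the unit sphere give, for a set $J$ of items and $u\ge|J|$,

$$\mathbf P\big(\|W_{JJ}\|>C(\sqrt{ur}+u)\big)\le2e^{-u}.\tag{6}$$

The same holds with $\Omega^2$ in place of $\Omega$. Also $\|\xi\|_F^2$ is a weighted sum of at most $Ln$ independent $\chi_1^2$ variables, with weights at most one. Consequently

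$$\|W\|\le C\sqrt{nr},\qquad\|Z\Omega\|\le C\sqrt r,\qquad\|\xi\|_F\le C\sqrt n,\tag{7}$$

both with high probability and in $L^4$.

Let $\mathbf R$ be either the one-cluster clustering $\mathbf O$ or the true clustering $\mathbf T$, on the items of the run. Define

$$Q=P_{\mathbf U}-P_{\mathbf R},\qquad F=\tfrac12\langle Q,XX^\top\rangle,\qquad\Gamma=\nabla_ZF=QM\Omega^{1/2}+QZ\Omega .$$

The matrix $Q$ has norm at most one and rank at most $K+L$. Expanding $F$ gives

$$2F-(K-|\mathbf R|)\operatorname{tr}\Omega=\langle Q,W\rangle\pm\|QM\|_F^2+2\langle QM,\xi\rangle,\tag{8}$$

with the plus sign for $\mathbf R=\mathbf O$ and the minus sign for $\mathbf R=\mathbf T$. The clustering $\mathbf U$ maximizes the right side.

For $\mathbf R=\mathbf O$, let $p_{kc}$ be the normalized table of $\mathbf U$ and $\mathbf T$, with margins $p_k$ and $q_c$. Then $\|QP_{\mathbf T}\|_F^2=\sum_{k,c}(p_{kc}-p_kq_c)^2/(p_kq_c)$. Apply Pinsker's inequality to each row, and use that the $q_c$ are bounded below and that $M=P_{\mathbf T}M$. This gives

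$$\|QP_{\mathbf T}\|_F^2\le C\,I(\mathbf U,\mathbf T),\qquad\|QM\|_F^2\le Cn\Delta^2\,I(\mathbf U,\mathbf T).\tag{9}$$

**Lemma 1** *(a) There are $C_1,c>0$ such that, if $n\Delta^2\ge C_1\sqrt{nr}$, then $I(\mathbf U,\mathbf T)\ge c$ with high probability.*

*(b) Under the hypotheses of Theorem 2 and with $\mathbf R=\mathbf T$, we have $\mathbf E\|QM\|_F^2\le C\sqrt{nr}$, $\mathbf E\|QP_{\mathbf T}\|_F^2\to0$ and $H(\mathbf T|\mathbf U)\to0$.*

**Proof** (a) Take $\mathbf R=\mathbf O$. Some class mean is at distance at least $\Delta/2$ from the average row of $M$. Any clustering that separates this class from the other items has a matrix $Q'$ with $\|Q'M\|_F^2\ge cn\Delta^2$. By (7), the other terms of (8) are at most $C(\sqrt{nr}+n\Delta)$ in absolute value for all clusterings at once. Since $\Delta^2\ge C_1$, this is a small fraction of $n\Delta^2$ when $C_1$ is large. So the optimum also has $\|QM\|_F^2\ge cn\Delta^2$, and (9) applies.

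(b) Put $a=\|QM\|_F$. Comparing $\mathbf U$ in (8) with a refinement of $\mathbf T$ gives $a^2\le2a\|\xi\|_F+C\|W\|$. Hence $\mathbf Ea^2\le C\sqrt{nr}=o(n\delta^2)$.

Let $n_{kc}$ be the table of $\mathbf U$ and $\mathbf T$, with row sums $n_k$, and put

$$\kappa=\sum_{k,c}\frac{n_{kc}(n_k-n_{kc})}{n_k}=\sum_c|Q\mathbf 1_{T_c}|^2 .$$

The number $a^2$ is the within-cluster sum of squares of the rows of $M$, so $a^2\ge\delta^2\kappa/2$. Thus $\mathbf E\kappa=o(n)$. This gives $\mathbf E\|QP_{\mathbf T}\|_F^2\to0$. At most $\kappa$ items lie outside the most frequent class of their cluster, which gives $H(\mathbf T|\mathbf U)\to0$. ■

**Lemma 2** *There is $c>0$ such that $H(\mathbf U)\ge c$ with high probability. Under the hypotheses of Theorem 2 with $K>L$, the same holds for $H(\mathbf U|\mathbf T)$.*

**Proof** Take $\mathbf R=\mathbf O$ for the first claim and $\mathbf R=\mathbf T$ for the second. For the first, Lemma 1(a) lets us assume $n\Delta^2\le C_1\sqrt{nr}$.

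*A lower bound on (8).* Fix a refinement $\mathbf R'$ of $\mathbf R$ into $K-1$ clusters, one of which has at least $cn$ items. Arrange all but at most three of these items in pairs $(i_p,j_p)$, $p=1,\dots,m$, with $m$ even. The vectors $y_p=(z_{i_p}-z_{j_p})/\sqrt2$ are independent standard Gaussians. Put $y=\sum_{p\le m/2}y_p$, and set $\epsilon_p=1$ for $p\le m/2$ and $\epsilon_p=\operatorname{sign}(y_p^\top\Omega y)$ otherwise.

Split the cluster by sending $i_p$ to side $\epsilon_p$, sending $j_p$ to the other side, and sending the leftover items to side $+1$. The resulting competitor has $Q'=P_{\mathbf R'}-P_{\mathbf R}+uu^\top$, where $u$ is within $O(n^{-1/2})$ of $(2m)^{-1/2}\sum_p\epsilon_p(e_{i_p}-e_{j_p})$.

Given $y$, the vectors $\epsilon_py_p$ with $p>m/2$ are independent and identically distributed. Their cross terms therefore have nonnegative mean, and

$$\mathbf E\Big|\Omega^{1/2}\sum_p\epsilon_py_p\Big|^2-m\operatorname{tr}\Omega\ \ge\ m\,\mathbf E|y_m^\top\Omega y|\ \ge\ c\,m^{3/2}\sqrt r .$$

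Hence $\mathbf E\langle Q',W\rangle\ge c\sqrt{nr}$. If $\mathbf R=\mathbf T$, then $Q'M=0$. If $\mathbf R=\mathbf O$, the second term of (8) is nonnegative, and the third has mean zero because $Q'$ is unchanged by $Z\mapsto-Z$. So (8) has mean at least $c\sqrt{nr}$. The Poincaré inequality gives $\operatorname{Var}F\le\mathbf E\|\Gamma\|_F^2\le Cr$. Thus, for some $c_2>0$, (8) is at least $c_2\sqrt{nr}$ with high probability.

*An upper bound when $H(\mathbf U|\mathbf R)\le\varepsilon$.* With high probability also $H(\mathbf R|\mathbf U)\le\varepsilon$. Then each cluster of $\mathbf R$ differs from its own cluster of $\mathbf U$ in at most $\varepsilon'n$ items, and the remaining clusters of $\mathbf U$ cover at most $\varepsilon'n$ items. Here $\varepsilon'\to0$ as $\varepsilon\to0$. Therefore

$$\langle Q,W\rangle\le C\sqrt{\varepsilon'}\,\|W\|+K\max_{|J|\le\varepsilon'n}\|W_{JJ}\|\le C\sqrt{\varepsilon'\log(1/\varepsilon')}\,\sqrt{nr}$$

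with high probability, by (6) and a union bound.

If $\mathbf R=\mathbf O$, the other terms of (8) are at most $C\sqrt\varepsilon\sqrt{nr}$, by (7) and (9). If $\mathbf R=\mathbf T$, their sum is at most $\|\xi\|_F^2\le Cn=o(\sqrt{nr})$. For a small fixed $\varepsilon$ this contradicts the lower bound. ■

### A.3 From small variance to disagreement

Let $w_l\in\mathbb R^n$ be the indicator vector of $V_l\cap A$.

**Lemma 3** *Suppose that*

$$\mathbf E\|QP_{\mathbf T}\|_F^2\to0,\qquad\mathbf E\|QM\|_F^2=o(r),\qquad\sup_{|v|=1}\mathbf E|QZ\Omega v|^2=o(r).\tag{10}$$

*Then, for either kind of subsampling, $\mathbf E\sum_l|Qw_l|^2=o(n)$.*

**Proof** We will use the identity

$$Q^2=Q-QP_{\mathbf R}-P_{\mathbf R}Q,\qquad\text{where }\ \mathbf E\|QP_{\mathbf R}\|_F^2\le\mathbf E\|QP_{\mathbf T}\|_F^2\to0.\tag{11}$$

*Step 1: the variance.* The law of $Q$ is invariant under permutations of the items within classes. So $\mathbf EQ^2$ preserves the range of $P_{\mathbf T}$, where its trace tends to zero. On the vectors that are supported on one class and sum to zero, it acts as a scalar. That scalar is at most $C/n$, because $\operatorname{tr}Q^2\le K+L$. Hence $\|\mathbf EQ^2\|\to0$, and uniformly in unit vectors $u$,

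$$\mathbf E|\Gamma^\top u|^2\le2\mathbf E\|QM\|_F^2+2(\mathbf E|Qu|^2)^{1/2}(\mathbf E\|Z\Omega\|^4)^{1/2}=o(r).$$

By (10), $\mathbf E|\Gamma v|^2=o(r)$ uniformly in unit vectors $v$. Since $Q$ has bounded rank, $\mathbf E\|\Gamma\|_*^2\le Cr$. Theorem 4 now gives

$$\operatorname{Var}F=o(r).\tag{12}$$

*Step 2: feature subsampling.* Condition on all the features in $S'$, and mark conditional moments with a prime. Then $\mathbf V$ is fixed, and $X=M'+Z'\Psi^{1/2}$ with $M'$ fixed and $Z'$ standard Gaussian. The conditional covariance $\Psi$ has $\Psi_{gg}\ge\tau_g$ for $g\in S\setminus S'$. So $\operatorname{tr}\Psi^2\ge cr$.

Let $Z''$ be an independent copy of $Z'$, and put

$$Z_t=Z'+\sqrt t\,P_{\mathbf V}Z''\Psi^{1/2},\qquad X_t=M'+Z_t\Psi^{1/2}.$$

Regard $F$ as a function of the data matrix. The optimum for $X$ is a competitor for $X_t$, so

$$\mathbf E'F(X_t)\ge\mathbf E'F(X)+\frac t2\,\mathbf E'\langle Q,P_{\mathbf V}\rangle\operatorname{tr}\Psi^2 .$$

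The matrix $Z_t$ is Gaussian with covariance $I+tP_{\mathbf V}\otimes\Psi$. Differentiating its density shows that the left side has derivative $\frac12\operatorname{Cov}'(F,q)$ at $t=0$, where $q=\langle P_{\mathbf V},Z'\Psi Z'^\top\rangle$. The variance of $q$ is $2K\operatorname{tr}\Psi^2$. By Cauchy-Schwarz,

$$\mathbf E'\langle Q,P_{\mathbf V}\rangle\le\Big(\frac{2K\operatorname{Var}'F}{\operatorname{tr}\Psi^2}\Big)^{1/2}.$$

Taking expectations and using (11) and (12) gives $\mathbf E\|QP_{\mathbf V}\|_F^2\to0$. Since $\sum_l|Qw_l|^2\le n\|QP_{\mathbf V}\|_F^2$, this case is complete.

*Step 3: item subsampling, the centroid of an item.* We first note that for a convex function $\psi$ of a standard Gaussian variable $z$,

$$\mathbf E|\psi'(z)|\le5\operatorname{sd}\psi(z).\tag{13}$$

To see this, put $g=\psi'-\psi'(0)$. On each half-line both $|z|$ and $|g|$ increase away from zero, so they are positively correlated there. Hence

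$$\mathbf E|g|\le\sqrt{\pi/2}\;\mathbf E[zg]=\sqrt{\pi/2}\;\mathbf E[(z^2-1)\psi]\le\sqrt\pi\operatorname{sd}\psi .$$

Also $|\mathbf E\psi'|=|\mathbf E[z\psi]|\le\operatorname{sd}\psi$ and $\mathbf E|\psi'|\le|\mathbf E\psi'|+2\mathbf E|g|$. This proves (13).

Fix a small $\beta>0$, and let $J\subset S\setminus S'$ contain $\lfloor\beta n\rfloor$ items of each class. Write $J^c=S\setminus J$. For $i\in J$, let $\Gamma_i$ be row $i$ of $\Gamma$, and define

$$\Phi_i=\mathbf E[F\mid Z_{J^c},z_i],\qquad\gamma_i=\nabla_{z_i}\Phi_i=\mathbf E[\Gamma_i\mid Z_{J^c},z_i].$$

We claim that

$$\sum_{i\in J}\mathbf E|\gamma_i|=o(\sqrt{nr}).\tag{14}$$

Let primes on moments now denote conditioning on $Z_{J^c}$. The rows are independent, so $\sum_{i\in J}\operatorname{Var}'\Phi_i\le\operatorname{Var}'F$. For a unit vector $v$, the function $\Phi_i+\frac12(P_{\mathbf R})_{ii}\langle z_i,v\rangle^2$ is convex in $z_i$ along $v$. Apply (13) along $v$ and sum over $i$, using $\operatorname{tr}P_{\mathbf R}\le L$:

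$$\sum_{i\in J}\mathbf E'|\langle\gamma_i,v\rangle|\le5\sqrt{n\operatorname{Var}'F}+C.\tag{15}$$

Let $s_i=\gamma_i/|\gamma_i|$, with $s_i=0$ if $\gamma_i=0$. The matrix $\Lambda=|J|^{-1}\sum_{i\in J}\mathbf E'[s_is_i^\top]$ has trace at most one. Fix $\theta>0$, and let $\Theta$ be the spectral projection of $\Lambda$ for eigenvalues above $\theta$. Its rank is at most $1/\theta$, so (12) and (15) give $\sum_{i\in J}\mathbf E|\Theta\gamma_i|=o(\sqrt{nr})$.

Let $\Xi$ be the matrix with rows $(I-\Theta)s_i$ for $i\in J$ and zero rows elsewhere. These rows are conditionally independent, so

$$\mathbf E'\|\Xi\|^4\le\mathbf E'\|\Xi\Xi^\top\|_F^2\le n+n^2\|(I-\Theta)\Lambda\|_F^2\le n+\theta n^2 .$$

Therefore

$$\sum_{i\in J}\mathbf E\langle\gamma_i,(I-\Theta)s_i\rangle=\mathbf E\langle\Gamma,\Xi\rangle\le\mathbf E\big[\|\Gamma\|_*\|\Xi\|\big]\le C\sqrt r\,(n+\theta n^2)^{1/4}.$$

Now $|\gamma_i|\le|\Theta\gamma_i|+\langle\gamma_i,(I-\Theta)s_i\rangle$. Letting $N\to\infty$ and then $\theta\to0$ proves (14).

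*Step 4: item subsampling, the cluster of an item.* With high probability $Y=Z_{J^c}\Omega$ satisfies $YY^\top\succeq crI$. Under (A2) this follows from (6) for $\Omega^2$. Under (A1) we have $n\le\rho d$, and the smallest singular value of $Y$ is at least $\sqrt d-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

For $i\in J$, put $\zeta_i=\mathbf E[Q_{i,J^c}\mid Z_{J^c},z_i]$, a row vector. The formula for $\Gamma$ gives

$$\zeta_iY=\gamma_i-\mathbf E\big[(QM\Omega^{1/2})_i+Q_{i,J}Z_J\Omega\;\big|\;Z_{J^c},z_i\big].$$

We have $\sum_i|Q_{ii}|\le K+L$. By exchangeability within classes, $\mathbf EQ_{ij}^2\le C/n^2$ for $i\ne j$. Together with (7) and (10), this gives

$$\sum_{i\in J}\mathbf E|(QM\Omega^{1/2})_i|=o(\sqrt{nr}),\qquad\sum_{i\in J}\mathbf E|Q_{i,J}Z_J\Omega|\le C\sqrt r\,\big(1+|J|^{3/2}/n\big).$$

On the event $YY^\top\succeq crI$ we have $|\zeta_i|\le C|\zeta_iY|/\sqrt r$. Its complement contributes $o(n^{-1/2})$ to $\mathbf E|\zeta_i|$, because $\mathbf E|\zeta_i|^2\le C/n$. Using (14), we get $\sum_{i\in J}\mathbf E|\zeta_i|\le(C\beta^{3/2}+o(1))\sqrt n$. Terms belonging to the same class are equal, so

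$$\mathbf E|\zeta_i|\le(C\sqrt\beta+o(1))/\sqrt n\qquad(i\in J),$$

where $C$ does not depend on $\beta$.

Now take $i\in A$ and exchange it with an item of $J$ from the same class. The last bound holds for $i$ with the new set $J$, whose complement contains $A\setminus\{i\}$. By Jensen's inequality, the same bound holds for $\mathbf E\big|\mathbf E[Q_{i,A\setminus\{i\}}\mid Z_A]\big|$.

Given $Z_A$, the matrix $Q$ and the clustering $\mathbf V$ are independent. Therefore

$$\mathbf E\sum_lw_l^\top Qw_l\le K+L+\sum_{\substack{i,j\in A\\ i\ne j}}\mathbf E\big|\mathbf E[Q_{ij}\mid Z_A]\big|\le(C\sqrt\beta+o(1))\,n .$$

Apply (11) and let $\beta\to0$. ■

### A.4 Isotropic noise

Under (A2) the last condition of (10) is automatic, since $\mathbf E|Z\Omega v|^2\le n$. Under (A1) it needs a proof. From here on the configuration is random again.

**Lemma 4** *Assume (A1), let $\mathbf R=\mathbf O$, and suppose that $I(\mathbf U,\mathbf T)\to0$. Then*

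$$r^{-1}\sup_{|v|=1}\mathbf E\big[\,|QZv|^2\mid\text{configuration}\big]\to0 .$$

**Proof** It suffices to fix a sequence of subsets along which $\mathbf EI(\mathbf U,\mathbf T)\to0$, with the labels still random, and to argue along subsequences. If $d/n\to\infty$ the claim is immediate, so assume $d\le Cn$.

By Lemma 1(a), $\Delta$ is then bounded. Hence $\mathbf E\|X\|^4\le Cn^2$, and (9) gives $\mathbf E\|QP_{\mathbf T}\|_F^2\to0$ and $\mathbf E\|QM\|_F^2=o(n)$. Rotate the features of the run so that the means lie in the span $\mathbb R^L$ of the first $L$ coordinates. We may assume that $\mu_c\to\nu_c$, with $\nu_1=0$. Let $\mathcal V$ be the span of the $\nu_c$. We treat three orthogonal subspaces.

*Directions orthogonal to $\mathbb R^L$.* Given the labels, rotation invariance shows that $|QZv|^2$ has the same mean for all such unit vectors $v$. This subspace has dimension at least $cn$, and $\|QZ\|_F^2\le K\|Z\|^2$ has mean $O(n)$. So the common mean is $O(1)$.

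It remains to prove $\mathbf E|QZv|^2=o(n)$ for each vector $v$ of an orthonormal basis of $\mathbb R^L$ adapted to $\mathcal V$.

*Directions in $\mathbb R^L$ orthogonal to $\mathcal V$.* The model with means $\nu_c$ is invariant under all rotations of $\mathcal V^\perp$. As $QX$ has rank less than $K$, concentration on the sphere shows that the event $|QXv|>\varepsilon\|X\|$ has probability $p\le Ce^{-c\varepsilon^2n}$ in that model.

The Kullback-Leibler divergence of the actual model from that one is at most $n\max_c|\mu_c-\nu_c|^2/2=o(n)$. By the data processing inequality, the actual probability of the event is at most $(o(n)+\log2)/\log(1/p)\to0$. Thus $\mathbf E|QXv|^2=o(n)$, and so $\mathbf E|QZv|^2=o(n)$.

*Directions in $\mathcal V$.* Let $Y$ consist of the first $L$ columns of $X$, and let $y_1$ be its first row. The function $g(y)=\mathbf E[F\mid y_1=y]$ is convex. So is $h(\mu)=\mathbf Eg(\mu+z)$, where $z\sim\mathcal N(0,I_L)$.

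We have $\nabla g(y_1)=\mathbf E[(QY)_1\mid y_1]$. The items are exchangeable, so $\mathbf E|\nabla g(y_1)|^2\le\mathbf E\|Y\|_F^2/n\le C$. Since $\mu_1=0$ and $\alpha_1>0$, also $\mathbf E|\nabla g(z)|^2\le C$. The formula

$$\nabla h(\mu)=\mathbf E\big[\nabla g(z)\exp(\mu^\top z-\mu^\top\mu/2)\big]$$

therefore extends $\nabla h$ to an entire function, bounded on compact sets uniformly in $N$. By Montel's theorem, along a subsequence $h-h(0)$ converges locally uniformly, with all derivatives, to a convex real-analytic function $h_\infty$.

By exchangeability, $n\alpha_c\nabla h(\mu_c)=\mathbf E[\mathbf 1_{T_c}^\top QY]$. This is $o(n)$, because $|Q\mathbf 1_{T_c}|\le\sqrt n\,\|QP_{\mathbf T}\|_F$. So every $\nu_c$ minimizes $h_\infty$. The function $h_\infty$ is then constant on the convex hull of the $\nu_c$, and by analyticity on all of $\mathcal V$. For $v\in\mathcal V$ we obtain

$$\mathbf E\langle QXv,Zv\rangle=n\sum_c\alpha_c\,\mathbf E\big[\langle z,v\rangle\,\partial_vg(\mu_c+z)\big]=n\sum_c\alpha_c\,\partial_v^2h(\mu_c)=o(n).$$

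The left side equals $\mathbf E|QZv|^2+\mathbf E\langle QMv,Zv\rangle$, and the last term is $o(n)$. ■

### A.5 The main theorems

We first record a consequence of Lemma 3. If the three limits in (10), taken conditionally on the configuration, hold in probability, then

$$I(\mathbf U,\mathbf V)\le H(\mathbf R)+o_P(1).\tag{16}$$

Indeed, the lemma gives $\mathbf 1_{U_k}^\top Qw_l=o_P(n)$, that is,

$$|U_k\cap V_l|=\sum_c\frac{|U_k\cap R_c|}{|R_c|}\,|R_c\cap V_l|+o_P(n).$$

The subset $S'$ is independent of $(S,\mathbf U,\mathbf T)$. So the normalized table of $\mathbf U$ and $\mathbf T$ changes by $o_P(1)$ when it is restricted to $A$. The normalized table of $\mathbf U$ and $\mathbf V$ is therefore within $o_P(1)$ of the law of the two ends of a Markov chain with middle variable $\mathbf R$. The data processing inequality and the uniform continuity of $I$ give (16).

By (1) and Lemma 2, we also have

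$$\mathrm{AMI}(\mathbf U,\mathbf V)=\frac{I(\mathbf U,\mathbf V)}{\max\{H(\mathbf U),H(\mathbf V)\}}+o_P(1),\tag{17}$$

where the denominator lies in $[c,\log K]$ with high probability.

**Proof (Theorem 1)** The index is an average of a fixed number of terms, each distributed as (17). So $\mathrm{CI}(K)\to0$ if and only if $I(\mathbf U,\mathbf V)\to0$.

Suppose that $I(\mathbf U,\mathbf T)\to0$, and take $\mathbf R=\mathbf O$. By Lemma 1(a), $n\Delta^2\le C_1\sqrt{nr}\le C_1r$ with high probability. Then (9) gives the first two conditions of (10). The third is automatic under (A2), and is Lemma 4 under (A1). By (16), $I(\mathbf U,\mathbf V)\to0$.

Conversely, suppose that $I(\mathbf U,\mathbf V)\to0$. For a normalized table $p_{kl}$ with margins $p_k,q_l$, put $\mathcal D=\sum_{k,l}(p_{kl}-p_kq_l)^2$. On the compact set of tables of a given size, $\mathcal D$ and $I$ are continuous and have the same zeros. So one tends to zero if and only if the other does.

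Define $a_k\in\mathbb R^N$ to be $\mathbf 1_{U_k}-|U_k|/n$ on the items of the run and zero elsewhere. Put

$$G_{\mathbf U}=\frac1N\sum_ka_ka_k^\top,\qquad G_0=\frac1N\sum_c\mathbf 1_{T_c}\mathbf 1_{T_c}^\top,$$

where the classes are now taken in the full data set. Then $\|G_0\|_F\le1$. Direct calculation, with the remark above on restriction to $A$, gives

$$\langle G_{\mathbf U},G_0\rangle=(n/N)^2\,\mathcal D(\mathbf U,\mathbf T),\qquad\langle G_{\mathbf U},G_{\mathbf V}\rangle=(|A|/N)^2\,\mathcal D(\mathbf U,\mathbf V)+o_P(1).$$

Given the data and the labels, $G_{\mathbf U}$ and $G_{\mathbf V}$ are independent with a common mean $\bar G$. Hence

$$\big(\mathbf E\langle G_{\mathbf U},G_0\rangle\big)^2\le\mathbf E\|\bar G\|_F^2=\mathbf E\langle G_{\mathbf U},G_{\mathbf V}\rangle\to0 ,$$

and $I(\mathbf U,\mathbf T)\to0$. ■

**Proof (Theorem 2)** Take $\mathbf R=\mathbf T$. Lemma 1(b) and (A2) give (10), so (16) holds. In the other direction,

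$$I(\mathbf U,\mathbf V)\ge H(\mathbf T)-H(\mathbf T|\mathbf U)-H(\mathbf T|\mathbf V)=H(\mathbf T)-o_P(1).$$

Since $H(\mathbf T)\to-\sum_c\alpha_c\log\alpha_c$, the first claim follows.

If $K=L$, the map from clusters to their most frequent classes is onto with high probability, and hence a bijection. So $H(\mathbf U)-H(\mathbf T)\to0$, and (17) tends to one.

If $K>L$, Lemma 2 gives $H(\mathbf U|\mathbf T)\ge c$ with high probability. Then $H(\mathbf U)\ge H(\mathbf T)+c-o_P(1)$, and (17) stays bounded away from one. ■

**Proof (Theorem 3)** Put $\lambda=\sqrt{\varepsilon_N}$ and $u=d^{-1/2}(1,\dots,1)^\top$, and let $\Sigma=(1-\lambda)uu^\top+\lambda I$. Then $r=1+\lambda^2(N-1)\sim\varepsilon_NN$. Condition (2) holds because $\tau_g\ge\lambda$.

The full data matrix can be written as $\sqrt{1-\lambda}\,yu^\top+\sqrt\lambda\,Z$, with $y$ and $Z$ independent standard Gaussians. Under either kind of subsampling, the Gram matrix of a run is $a\,yy^\top$ restricted to its items, plus a multiple of the identity, plus a matrix of norm $O_P(\sqrt\lambda N)$. Here $a\to1$ or $a\to\rho$.

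So each run solves the one-dimensional 2-means problem for its entries of $y$, up to an error $o_P(N)$. For the standard normal law, the unique optimal centers are $\pm\sqrt{2/\pi}$. The uniform convergence argument of Pollard (1981) shows that the centers of such near-optimal solutions converge to these values.

An item with $|y_i|>\varepsilon$ that is assigned to the farther center then costs at least $c\varepsilon$ extra. Hence each run agrees with the split by the sign of $y_i$ on all but $o_P(N)$ items. That split is the same for all runs and is asymptotically balanced, so $\mathrm{CI}(2)\to1$. ■
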